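\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\PI}{\textnormal{PI}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\avg}[1]{\langle{#1}\rangle}

\title{Spot-checked conformal prediction and the cost of finitely many model fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full conformal prediction calls for one model fit per candidate response value, so it is usually replaced by a shortcut, such as a grid search, a bisection, or a one-step update. Shortcuts can undercover. Existing assumption-free repairs either round the training data, or guarantee only $1-2\alpha$ coverage at $n$ times the cost. We show that any shortcut, applied to any symmetric fitting algorithm, can be given coverage $1-\alpha$ under exchangeability alone. It suffices to omit $O(\alpha^{-1}\log n)$ of the $n$ training points and to check the shortcut on $O(1/\alpha)$ observed responses. If the shortcut is correct, its output is returned unchanged. Both costs are unavoidable. In particular, the number of observations that a valid method with finitely many fits must give up, in order to match the length of full conformal prediction, is $(1+o(1))\log n/\log\frac1{1-\alpha}$. Our method attains this constant with a number of checks that does not grow with $n$.
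\end{abstract}

\section{Introduction}

This paper asks what distribution-free predictive inference costs when the model can be fitted only finitely many times. Given exchangeable points $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$, with $Y_{n+1}$ unobserved, full conformal prediction \citep{vovk2005,lei2018} turns any symmetric fitting algorithm into a set that contains $Y_{n+1}$ with probability at least $1-\alpha$. Its definition involves a separate fit for every value that $Y_{n+1}$ might take.

There are many cheap ways to guess this set, and they are often right. However, their correctness rests on properties of the fitting algorithm, such as stability or an interval-shaped prediction set, that we cannot confirm for a black box. \citet{chen2018} pointed out this gap for the usual grid approximation. They closed it by rounding the training responses along with the test response, which leads to a tradeoff between the number of fits and the precision of the result.

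We show that the approximation does not have to be modified at all. Computing the conformal set may take infinitely many fits, but deciding whether it contains a \emph{known} response takes one. We use this to run a few checks on the training data, and we switch to a more conservative method if one of them fails. Our results are as follows.
\begin{itemize}
\item With $\lceil 6/\alpha\rceil$ checks and $O(\alpha^{-1}\log n)$ omitted training points, every shortcut attains coverage $1-\alpha$, and a correct shortcut is never overruled (Theorem~\ref{thm:main}). Neither statement assumes any stability or continuity of the algorithm, or any structure on the response space.
\item No valid method can match the length of full conformal prediction with at most $1/(8\alpha)$ fits. No finite number of fits suffices unless some observations are given up (Theorem~\ref{thm:lower}).
\item The number of observations that must be given up is $(1+o(1))\log n/\log\frac{1}{1-\alpha}$ (Theorem~\ref{thm:threshold}).
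\end{itemize}

\section{Background}

Write $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$, and fix $\alpha\in(0,1/2]$. A fitting algorithm $\Alg$ maps a finite data set to a score function $s:\mathcal X\times\mathcal Y\to\R$, and does not depend on the order of its input. The standard example is $s(x,y)=|y-\widehat\mu(x)|$ for a fitted regression function $\widehat\mu$. A \emph{fit} is one call to $\Alg$.\footnote{All maps are assumed to be jointly measurable. Randomized algorithms and shortcuts are covered by conditioning on their seeds, as long as $\Alg$ is symmetric for each seed.} We will vary the training sample size, so we describe full conformal prediction for a list $D=(z_1,\dots,z_t)$ and a feature vector $x$.
\begin{itemize}
\item[(1)] For each $y\in\mathcal Y$, fit $s_y=\Alg\big(z_1,\dots,z_t,(x,y)\big)$.
\item[(2)] Let $Q_y$ be the $\lceil(1-\alpha)(t+1)\rceil$-th smallest of $s_y(z_1),\dots,s_y(z_t),+\infty$.
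\item[(3)] Return $C(D,x)=\{y\in\mathcal Y: s_y(x,y)\le Q_y\}$.
\end{itemize}
Let $D_t=(Z_1,\dots,Z_t)$, and define
\[
q_t=\lfloor\alpha(t+1)\rfloor,\qquad \alpha_t=\frac{q_t}{t+1}\le\alpha .
\]

\begin{theorem}[\citet{vovk2005}]\label{thm:conformal}
If $Z_1,\dots,Z_{t+1}$ are exchangeable, then
\[
\PP{Y_{t+1}\notin C(D_t,X_{t+1})}\le\alpha_t .
\]
\end{theorem}

We recall the argument, because the same count appears in our lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:conformal}]
Let each of the $t+1$ points in turn act as the test point. At its true response, the fitted score function is always $\Alg(Z_1,\dots,Z_{t+1})$. A point is missed if and only if its score strictly exceeds at least $t+1-q_t$ of the other scores. At most $q_t$ points have this property, and all points are equally likely to have it.
\end{proof}

\paragraph{Computing the prediction set}
The set $C$ can be found exactly for a few algorithms, including ridge regression \citep{nouretdinov2001} and the Lasso \citep{lei2019}. It can be enclosed if the algorithm solves a suitable convex problem \citep{ndiaye2019}, or satisfies a known stability bound \citep{ndiaye2022,lee2025,razafindrakoto2026}. If $C$ is known to be an interval around a given point, bisection locates it to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ fits \citep{ndiaye2023}. Further approximations are studied in \citep{martinez2023,amann2025,cong2026}. The guarantees for all of these methods depend on assumptions about $\Alg$.

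One can also abandon $C$. Split conformal prediction \citep{lei2018} needs one fit, but no observation can serve for both training and calibration. The jackknife+ \citep{barber2021} needs $n$ fits and guarantees coverage $1-2\alpha$; its minmax variant guarantees $1-\alpha$ but is typically conservative.

\subsection{Shortcuts and their repairs}\label{sec:shortcuts}

A \emph{shortcut} is any rule $H$ that maps $(D,x)$ to a set $H(D,x)\subseteq\mathcal Y$. It may use $\Alg$ in any way, and it need not be symmetric. Its \emph{defect} at sample size $t$ is
\[
\eta_t=\PP{Y_{t+1}\in C(D_t,X_{t+1})\setminus H(D_t,X_{t+1})}.
\]
We call the shortcut \emph{correct} if $\eta_t=0$, as happens when $H\supseteq C$. The defect depends on the algorithm and on the distribution, and is unknown to the user.

Two earlier works are closest to ours, since they repair shortcuts without assumptions on $\Alg$. The discretized model method of \citet{chen2018} rounds all responses to a fixed grid of $M$ points before fitting. It has coverage $1-\alpha$ and uses $M$ fits. However, a resolution of $\epsilon$ takes on the order of $1/\epsilon$ fits, and the output resembles $C$ only if $\Alg$ is insensitive to rounding its whole input. The tournament correction of \citet{bhattacharyya2026} applies to a broad family of approximate scores. It guarantees coverage $1-2\alpha$ and typically multiplies the cost by $n$. Its guarantee approaches $1-\alpha$ under a stability assumption.

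Both methods restore a symmetry between the test point and the training points. We will instead leave the asymmetry in place and compensate for it.

\section{Main results}

We first describe the method and prove its coverage guarantee. We then show that its two costs, in fits and in observations, are necessary.

\subsection{Conformal prediction with spot checks}\label{sec:method}

The method needs a \emph{fallback} $G$. This can be any method that has coverage at least $1-\beta$ for all exchangeable data, where $0<\beta<\alpha$. Discretized conformal prediction and split conformal prediction, run at level $\beta$, both qualify.
\begin{itemize}
\item[(1)] Before seeing the data, fix $\Alg$, $H$ and $G$, a number of checks $k\ge1$, and a number of omitted points $r\in\{1,\dots,n-1\}$. Set $t=n-r$.
\item[(2)] Repeat the following $k$ times, independently. Draw uniformly at random a list $T$ of $t$ distinct indices from $[n]=\{1,\dots,n\}$, and an index $i\in[n]$ that is not in $T$. The check \emph{fails} if
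\[
Y_i\in C(Z_T,X_i)\quad\text{and}\quad Y_i\notin H(Z_T,X_i).
\]
\item[(3)] Independently, draw one more uniformly random list $T_0$ of $t$ distinct indices from $[n]$.
\item[(4)] Return
\[
\PI=\begin{cases}H(Z_{T_0},X_{n+1}),&\text{if no check fails},\\ G(D_n,X_{n+1}),&\text{otherwise}.\end{cases}
\]
\end{itemize}
A check costs one fit, to decide whether $Y_i\in C(Z_T,X_i)$, and at most one run of the shortcut. The checks do not involve $X_{n+1}$, so they are run only once, however many predictions are made.

Here is the intuition. A shortcut with a small defect $\eta_t$ loses at most $\eta_t$ in coverage. It is caught with probability about $k\eta_t$, and in that case we exchange an error rate of about $\alpha$ for an error rate of $\beta$. The loss and the gain are both linear in $\eta_t$, so about $1/(\alpha-\beta)$ checks should pay for a defect of any size, even one that is far too small to estimate. A similar balance underlies continuous sampling inspection \citep{dodge1943} and adaptive conformal inference \citep{gibbs2021}, which control long-run averages. The idea of checking the answers of an untrusted program is from \citet{blum1995}.

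This intuition is not a proof. The checks could fail only on those data sets where the test point would have been covered anyway, and then nothing is gained. The omitted points are there to rule this out.

\subsection{Coverage guarantee}

Define
\begin{equation}\label{eq:constants}
\theta=\frac12\log\frac\alpha\beta,\qquad I=-\log\Big(1-\big(\sqrt\alpha-\sqrt\beta\big)^2\Big),\qquad \lambda=I-\frac\theta k .
\end{equation}

\begin{theorem}\label{thm:main}
Let $Z_1,\dots,Z_{n+1}$ be exchangeable. For every symmetric algorithm $\Alg$ and every shortcut $H$, the method of Section~\ref{sec:method} has the following properties.
\begin{itemize}
\item[(a)] $\PP{Y_{n+1}\in\PI}\ge1-\alpha-\delta$, where $\delta=\dfrac{k}{e\theta r}\,e^{-r\lambda}$.
\item[(b)] If $(k+1)e^{-r\lambda}\le\alpha-\alpha_t$, then $\PP{Y_{n+1}\in\PI}\ge1-\alpha$.
\item[(c)] $\PP{\PI\neq H(Z_{T_0},X_{n+1})}\le k\eta_t$. In particular, the output of a correct shortcut is returned with probability one.
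\end{itemize}
\end{theorem}

We first explain how the parameters can be chosen.
\begin{itemize}
\item Suppose that $\lambda>0$. Among any $\lceil1/\alpha\rceil$ consecutive integers there is one, say $u$, with $\lfloor\alpha(u+1)\rfloor>\lfloor\alpha u\rfloor$. The fractional part of $\alpha u$ is then at least $1-\alpha\ge1/2$, so the choice $t+1=u\le n$ gives $\alpha-\alpha_t\ge1/(2n)$. Hence the condition in (b) holds for some
\begin{equation}\label{eq:r}
r\le\frac{\log(2n(k+1))}{\lambda}+\lceil1/\alpha\rceil,
\end{equation}
provided that the right-hand side is less than $n$. For $\beta=\alpha/4$ and $k=\lceil6/\alpha\rceil$, we have $I\ge\alpha/4$ and $\theta=\log2$, and so $\lambda\ge\alpha/8$.
\item Part (a) does not involve $n$. For $\alpha=0.1$, $\beta=0.01$, $k=50$ and $r=200$, it gives coverage at least $0.8994$ for every $n>200$. We can remove $\delta$ by also using the fallback on an independent event of probability $\delta/(\alpha+\delta-\beta)$, which is less than $0.7\%$ in this example.
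\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By exchangeability, each check fails with probability $\eta_t$, and (c) follows from a union bound.

For (a) and (b), let $N=n+1$. Applying an independent uniform permutation to the data does not change their distribution. Conditioning on the data before this permutation, we may assume that $(Z_1,\dots,Z_N)$ is a uniformly random ordering of fixed points $z_j=(x_j,y_j)$, $j\in[N]$. From now on, indices refer to this fixed list, and $J$ is the index of the test point. For a vector $v\in\R^N$, write $\avg v=N^{-1}\sum_jv_j$.

\medskip\noindent\emph{Step 1: a formula for the error.}
Let $(T,i)$ be uniformly distributed over pairs consisting of a list of $t$ distinct indices from $[N]$ and one further index. The set $S$ of unused indices is a uniformly random subset of $[N]$ of size $r$. Let $F$ be the event that $y_i\in C(z_T,x_i)\setminus H(z_T,x_i)$. Define
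\begin{align*}
f&=\PP{F},& \phi_j&=\PP{F\mid j\in S},\\
w_j&=\PP{y_i\notin H(z_T,x_i)\mid i=j},& g_j&=\PP{Y_N\notin G(D_n,X_N)\mid J=j}.
\end{align*}
Then $\avg\phi=f$. A random ordering of a fixed list is exchangeable, so Theorem~\ref{thm:conformal} and the guarantee for $G$ give
\begin{equation}\label{eq:means}
\avg w\le\alpha_t+f,\qquad\avg g\le\beta .
\end{equation}
Given $J=j$, the $k$ checks are independent draws of $(T,i)$ conditioned on $j\in S$, and $T_0$ is a draw of $T$ conditioned on $i=j$. All of these draws are independent of each other and of the order of the training data. Writing $p_j=(1-\phi_j)^k$, we obtain
\begin{equation}\label{eq:err}
\textnormal{err}:=\PP{Y_N\notin\PI}=\avg{wp}+\avg{g(1-p)}.
\end{equation}
Since $1-p_j\le k\phi_j$, this implies
\begin{equation}\label{eq:crude}
\textnormal{err}\le\alpha_t+(k+1)f .
\end{equation}
This settles the case $f=0$, so assume that $f>0$.

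\medskip\noindent\emph{Step 2: the worst arrangement of the errors.}
Relabel so that $\phi_1\le\dots\le\phi_N$. Let $a_j$ and $b_j$ be the fractions of the interval $(\frac{j-1}N,\frac jN]$ that lie in $(0,\alpha]$ and in $(1-\beta,1]$, respectively. Then
\[
a_j+b_j\le1,\qquad\avg a=\alpha,\qquad\avg b=\beta .
\]
Let $j_*=\lceil\alpha N\rceil$, $\phi_*=\phi_{j_*}$ and $p_*=p_{j_*}$. We have $a_j=1$ and $b_j=0$ for $j<j_*$, and $a_j=0$ for $j>j_*$.

Since $p_j$ is nonincreasing in $j$ and $w_j\in[0,1]$, we have $(w_j-a_j)(p_j-p_*)\le0$ for every $j$. Together with \eqref{eq:means}, this gives
\[
\avg{wp}\le\avg{ap}+p_*\big(\avg w-\alpha\big)\le\alpha-\avg{a(1-p)}+p_*f .
\]
Next, $1-p_j$ is nonnegative and nondecreasing in $j$. Among vectors in $[0,1]^N$ with average at most $\beta$, the vector $b$ therefore has the largest inner product with $1-p$, so $\avg{g(1-p)}\le\avg{b(1-p)}$. Substituting into \eqref{eq:err},
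\[
\textnormal{err}-\alpha\le p_*f-\avg{(a-b)(1-p)}.
\]
Now $1-p_j=\kappa_j\phi_j$, where $\kappa_j=\sum_{l=0}^{k-1}(1-\phi_j)^l$ is nonincreasing in $j$. Set $\kappa_*=\kappa_{j_*}$. Then $\kappa_j\ge\kappa_*$ wherever $a_j>0$, and $\kappa_j\le\kappa_*$ wherever $b_j>0$. Moreover, $kp_*\le\kappa_*\le k$. With $\Gamma=\avg{(a-b)\phi}$, it follows that
\begin{equation}\label{eq:gamma}
\textnormal{err}-\alpha\le p_*f-\kappa_*\Gamma\le\frac{\kappa_*}k\,(f-k\Gamma)\le(f-k\Gamma)_+ .
\end{equation}

\medskip\noindent\emph{Step 3: failures cannot be hidden from many test points.}
Let $v_j=\theta(b_j-a_j)$ and $U=\sum_{j\in S}v_j$. By convexity of the exponential and the definition of $\theta$,
\[
\avg{e^v}\le\avg{ae^{-\theta}+be^\theta+1-a-b}=1-\alpha-\beta+2\sqrt{\alpha\beta}=e^{-I}.
\]
Maclaurin's inequality states that the average product of $r$ out of $N$ positive numbers is at most the $r$-th power of their mean. Hence $\E e^U\le e^{-rI}$. We now use a standard change-of-measure bound. By Jensen's inequality,
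\[
\E[U\mid F]\le\log\E[e^U\mid F]\le\log\frac{\E e^U}f\le\log\frac1f-rI .
\]
On the other hand, $\PP{j\in S,\,F}=r\phi_j/N$, so that $\E[U\mid F]=r\avg{v\phi}/f=-r\theta\Gamma/f$. Therefore
\[
\Gamma\ge\frac f\theta\Big(I-\frac{\log(1/f)}r\Big).
\]
Setting $f_0=e^{-r\lambda}$ and substituting into \eqref{eq:gamma}, we arrive at
\begin{equation}\label{eq:key}
\textnormal{err}\le\alpha+\frac k{\theta r}\Big(f\log\frac{f_0}f\Big)_+ .
\end{equation}
Part (a) follows because $f\log(f_0/f)\le f_0/e$. For part (b), use \eqref{eq:key} if $f\ge f_0$, and \eqref{eq:crude} if $f<f_0$.
\end{proof}

\subsection{Lower bounds for all valid methods}\label{sec:lower}

We now show that neither cost can be avoided by a different design. In this subsection and the next, $\mathcal X=\mathcal Y=\R$, and $|\cdot|$ denotes the Lebesgue measure of a set.

A \emph{finite method} receives $D_n$ and $X_{n+1}$, and may use independent randomness. It calls $\Alg$ on arbitrary data sets, chosen adaptively, and sees each returned score function in full. On every input and for every $\Alg$, it stops after finitely many calls and outputs a set $\PI$. The method is \emph{valid} if it has coverage at least $1-\alpha$ for every exchangeable distribution and every symmetric $\Alg$.

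An \emph{instance} is a pair consisting of an exchangeable distribution and a symmetric algorithm. We call it \emph{easy} if, for every $t\le n$, the score function $\Alg(D_t,(X_{n+1},y))$ almost surely does not depend on $y$. On an easy instance, the full conformal set is computed exactly by the \emph{one-fit shortcut}, which fits at $y=0$ and reuses the result for all $y$. Lower bounds for easy instances therefore measure only the cost of validity. Write
\[
L_t=\E\,|C(D_t,X_{n+1})| .
\]

\begin{theorem}\label{thm:lower}
Consider any valid finite method.
\begin{itemize}
\item[(a)] Let $r\ge0$ and $t=n-r$, with $q_t\ge1$. Let $m$ be an integer with $\alpha(n+1)+r<m\le n+1$, and set
\[
\gamma=\frac m{n+1}-\alpha,\qquad\rho=\binom{n+1-m}r\Big/\binom{n+1}r .
\]
Then there is an easy instance on which
\[
L_t<\Big(1-\rho+\frac2{\gamma(t+1)}\Big)\,\E|\PI| .
\]
\item[(b)] Suppose that the method always makes at most $M$ calls, where $1\le M\le1/(8\alpha)$. Then for every integer $K\ge1$ there is an easy instance on which $\E|\PI|\ge K/2$, while $L_t\le1$ for every $t\le n$ with $q_t\ge1$.
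\end{itemize}
\end{theorem}

Part (a) places no bound on the number of fits. With $r=0$ and $m=n+1$, it says that every valid finite method is, on some easy instance, longer than full conformal prediction by a factor of order $n$. Like other black-box impossibility arguments (see, for example, \citet{kim2023}), the proof constructs two algorithms that the method cannot tell apart.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=n+1$. Fix an integer $K\ge1$ and sets $V_0\subseteq V\subseteq[N]$.

\medskip\noindent\emph{The instances.}
For $j\in V$, draw $c_j$ and $c_j'$ uniformly from $\{0,\dots,K-1\}$ and $\xi_j$ uniformly from $[0,1)$, all independently. Set $y_j=c_j+\xi_j$, which is uniform on $[0,K)$. For $j\in[N]\setminus V$, set $y_j=0$. The data are a uniformly random ordering of the points $(j,y_j)$, $j\in[N]$, and $J$ is the feature of the test point.

Call a point $(j,y)$ \emph{wrong} if $y\ne y_j$. Call a data set \emph{admissible} if its features are distinct elements of $[N]$, they include all of $V_0$, and at most one of its points is wrong. For $W\subseteq V$, the algorithm $\Alg^W$ returns the following score function.
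\begin{itemize}
\item If $x\notin V$, then $s(x,0)=0$.
\item If $x\in V$, and the input is admissible and contains the feature $x$, then $s(x,y)=y-\widehat c_x$ for $y\in[\widehat c_x,\widehat c_x+1)$. Here $\widehat c_x=c'_x$ if $x\in W$ and the input point with feature $x$ is wrong, and $\widehat c_x=c_x$ otherwise.
\item For all other $x\in V$, $s(x,y)=y/K$ for $y\in[0,K)$.
\end{itemize}
All remaining values of $s$ are equal to $2$.

For each value of $(c,c',\xi,W)$, the data are exchangeable and $\Alg^W$ is symmetric. The coverage guarantee therefore also holds after averaging over these parameters, and all probabilities and expectations below include this average. The instances with algorithm $\Alg^\emptyset$ are easy, because changing the test response affects neither admissibility nor any $\widehat c_x$. We write $\overline L_t$ and $\overline L_{\PI}$ for the averages of $L_t$ and $\E|\PI|$ over these easy instances.

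\medskip\noindent\emph{A coupling.}
Condition on $J=j$, where $j\in V$. For $u\in\{0,\dots,K-1\}$, let \emph{run $u$} be the run of the method against a modified version of $\Alg^\emptyset$, which treats every point with feature $j$ as wrong and uses $u$ in place of $c_j$. Call its output $\PI_j(u)$. These $K$ runs use the same training data and the same internal randomness, and they are jointly independent of $(c_j,c_j',\xi_j,W)$. They make finitely many calls, so almost surely none of the calls contains the point $(j,y_j)$. On this event, induction over the calls shows two things.
\begin{itemize}
\item Against $\Alg^\emptyset$, the method outputs $\PI_j(c_j)$.
\item Say that a run \emph{probes} an index $i\ne j$ if it submits an admissible data set whose wrong point has feature $i$. If $j\in W$ and run $c'_j$ probes no index in $W$, then against $\Alg^W$ the method outputs $\PI_j(c_j')$.
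\end{itemize}
The set $\PI_j(c'_j)$ is independent of $y_j$ and has the same distribution as $\PI_j(c_j)$. Thus
\begin{equation}\label{eq:coupling}
\PP{y_j\notin\PI_j(c_j')}\ge1-\frac{\E|\PI_j(c_j)|}K,\qquad\text{where}\quad\frac1N\sum_{j\in V}\E|\PI_j(c_j)|\le\overline L_{\PI}.
\end{equation}

\medskip\noindent\emph{Part (a).}
Take $V_0=V=W=[m]$ and $K=N$. When $J=j\in V$, every admissible data set contains the feature $j$, and the corresponding point is wrong. No index can be probed. By \eqref{eq:coupling}, validity against $\Alg^W$ gives $\alpha\ge m/N-\overline L_{\PI}/K$, that is,
\begin{equation}\label{eq:long}
\overline L_{\PI}\ge K\gamma .
\end{equation}

We next compute $\overline L_t$. Consider the $t+1$ points formed by $D_t$ and the test point, and their scores under $\Alg^\emptyset$. At least $m-r>q_t$ of them have features in $V$. These points almost surely have distinct scores in $(0,1)$, and the others have score $0$. By the count in the proof of Theorem~\ref{thm:conformal}, exactly $q_t$ of the $t+1$ points would be missed as the test point, and all of them have features in $V$.

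Let $E$ be the event that $J\in V$ and $Y_N\in C(D_t,X_N)$. Let $B$ be the event that the $t+1$ points include all features in $V$, so that $\PP B=\rho$. Then
\[
\PP E=\frac mN-\alpha_t<\gamma+\frac1{t+1},\qquad\PP{E\cap B}=\rho\,\frac{m-q_t}{t+1}\ge\rho\gamma .
\]
Since $q_t\ge1$, the threshold $Q_y$ is less than $1$. There are three cases.
\begin{itemize}
\item If $J\notin V$, the conformal set is $\{0\}$, which has length zero.
\item If $J\in V$ and $B$ holds, the set lies in $[c_J,c_J+1)$ and does not depend on $\xi_J$. Its length equals its conditional probability of covering $y_J$.
\item If $J\in V$ and $B$ fails, the set lies in $[0,K)$ and does not depend on $y_J$. Its length equals $K$ times its conditional probability of covering $y_J$.
\end{itemize}
Consequently,
\[
\overline L_t=K\,\PP E-(K-1)\,\PP{E\cap B}<K\gamma\Big(1-\rho+\frac1K+\frac1{\gamma(t+1)}\Big).
\]
We have $1/K\le1/(\gamma(t+1))$. By \eqref{eq:long}, the claimed inequality holds on average over $(c,\xi)$, and hence for some value of $(c,\xi)$.

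\medskip\noindent\emph{Part (b).}
Take $V=[N]$ and $V_0=\emptyset$. Under $\Alg^\emptyset$, the conformal set lies in $[c_J,c_J+1)$ whenever $q_t\ge1$, so $L_t\le1$. Let $W$ contain each index independently with probability $4\alpha\le1/2$. A run probes at most $M$ indices. Conditionally on everything except $W$, the probability that $j\in W$ and that run $c_j'$ probes no index in $W$ is therefore at least $4\alpha(1-4\alpha M)\ge2\alpha$. By \eqref{eq:coupling}, validity against $\Alg^W$ gives
\[
\alpha\ge2\alpha\big(1-\overline L_{\PI}/K\big).
\]
Thus $\overline L_{\PI}\ge K/2$, and $\E|\PI|\ge K/2$ for some value of $(c,\xi)$.
\end{proof}

\subsection{Tradeoffs between data and computation}

Let $r^*(n,\alpha)$ be the smallest $r\ge0$ for which some valid finite method satisfies $\E|\PI|\le L_{n-r}$ on every easy instance. This is the number of observations that it costs to replace infinitely many fits by finitely many. Theorems~\ref{thm:main} and~\ref{thm:lower} determine it to first order.

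\begin{theorem}\label{thm:threshold}
For each fixed $\alpha\in(0,1/2]$,
\[
r^*(n,\alpha)=(1+o(1))\,\frac{\log n}{\log\frac1{1-\alpha}}\qquad\text{as }n\to\infty .
\]
Moreover, let $\epsilon\in(0,1)$. For large $n$, the method of Section~\ref{sec:method} with
\[
\beta=\frac{\epsilon^2\alpha}{64},\qquad k=\Big\lceil\frac{2\log(8/\epsilon)}{\epsilon\alpha}\Big\rceil
\]
and a suitable $r\le\frac{1+o(1)}{1-\epsilon}\,r^*(n,\alpha)$ has coverage at least $1-\alpha$ for every shortcut, and returns the output of every correct shortcut unchanged.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Write $I_0=\log\frac1{1-\alpha}\ge\alpha$. For the stated parameters, $(\sqrt\alpha-\sqrt\beta)^2\ge\alpha-\epsilon\alpha/4$. The function $x\mapsto-\log(1-x)$ has slope at most $2$ on $[0,1/2]$, so $I\ge I_0-\epsilon\alpha/2$. Also $\theta=\log(8/\epsilon)$, so $\theta/k\le\epsilon\alpha/2$. Hence $\lambda\ge(1-\epsilon)I_0$. By \eqref{eq:r}, Theorem~\ref{thm:main}(b) applies for some
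\[
r\le\frac{\log n}{(1-\epsilon)I_0}+O(1).
\]
With the one-fit shortcut and a split conformal fallback, this is a valid method that makes $2k+1$ calls. By Theorem~\ref{thm:main}(c), it has $\E|\PI|=L_{n-r}$ on every easy instance. Since $\epsilon$ is arbitrary, $r^*\le(1+o(1))\log n/I_0$.

For the converse, fix $\epsilon\in(0,1)$ and choose $\alpha'\in(\alpha,1)$ such that $(1-\epsilon)\log\frac1{1-\alpha'}\le(1-\epsilon/2)I_0$. Let $m=\lceil(\alpha+\alpha')(n+1)/2\rceil$. For large $n$ and all $r\le(1-\epsilon)\log n/I_0$, the hypotheses of Theorem~\ref{thm:lower}(a) hold and $m/(n+1-r)\le\alpha'$. Therefore
\[
\rho=\prod_{l=0}^{r-1}\Big(1-\frac m{n+1-l}\Big)\ge(1-\alpha')^r\ge n^{-1+\epsilon/2}.
\]
For large $n$, this exceeds $2/(\gamma(t+1))=O(1/n)$. Every valid finite method then has $\E|\PI|>L_{n-r}$ on some easy instance, so $r^*>(1-\epsilon)\log n/I_0$. This proves the formula for $r^*$, and the second claim follows from the first paragraph.
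\end{proof}

The effect of losing $r$ observations depends on the learning curve of the algorithm. If $L_{t-1}\le(1+O(1/t))L_t$, for instance, then for fixed $\alpha$ we have $L_{n-r}\le(1+O(n^{-1}\log n))L_n$. Split conformal prediction with the same training sample size would have only $r=O(\log n)$ points for calibration, whereas $C(Z_{T_0},X_{n+1})$ calibrates on $n-r$ points.

\section{Examples}

We apply Theorem~\ref{thm:main} to three common shortcuts, with $\beta=\alpha/4$, $k=\lceil6/\alpha\rceil$, and $r$ as in \eqref{eq:r}. In each case, coverage is at least $1-\alpha$ for all algorithms and all exchangeable data. The conditions below affect only the size of the output and the running time. In the first two examples, $\mathcal Y=[0,1]$, the score is the absolute residual, and the fallback is discretized conformal prediction with the same number of fits as the shortcut.

\paragraph{Grid search}
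Take $M$ equally spaced points from $0$ to $1$, with spacing $\Delta$. The shortcut returns all values at distance less than $\Delta$ from a grid point that belongs to $C$. This is the informal method that \citet{chen2018} found to undercover for small $M$. Membership of $Y_i$ in $H$ depends on at most two grid points, so a check costs at most three fits. The total cost is at most
\[
M+3\lceil6/\alpha\rceil\quad\text{fits}.
\]
Suppose that, almost surely, every connected component of $C$ contains a grid point. Then each $y\in C$ is at distance less than $\Delta$ from a grid point in its own component. Hence $H\supseteq C$, and the grid search is never overruled.

\paragraph{Bisection}
This shortcut is due to \citet{ndiaye2023}. Let $y_0$ be the prediction at $x$ of the model fitted to $D$, clipped to $[0,1]$. Start with the brackets $[0,y_0]$ and $[y_0,1]$, whose inner ends are $y_0$. In each of $\ell=\lceil\log_2(1/\epsilon)\rceil$ rounds, test the midpoint of each bracket. The midpoint replaces the inner end if it lies in $C$, and the outer end otherwise. Return the closed interval between the two outer ends. This takes $2\ell+1$ fits, so the spot-checked method takes $O(\alpha^{-1}\log(1/\epsilon))$ fits.

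Suppose that $C$ is almost surely an interval containing $y_0$. Then the inner ends always lie in $C$, and $C$ lies between the outer ends. The shortcut is therefore correct. The two final brackets have total length $2^{-\ell}$, so with probability one,
\[
\PI\supseteq C(Z_{T_0},X_{n+1})\quad\text{and}\quad\big|\PI\setminus C(Z_{T_0},X_{n+1})\big|\le\epsilon .
\]
No continuity of $\Alg$ is needed.

A check can stop as soon as $Y_i$ lies in neither bracket. If the conditional density of $Y_{t+1}$ given $(D_t,X_{t+1})$ is at most $R$, the expected number of rounds in a check is at most $\sum_{l\ge0}\min\{1,R2^{-l}\}\le\log_2R+3$. The expected total number of fits is then at most
\[
2\lceil\log_2(1/\epsilon)\rceil+1+\lceil6/\alpha\rceil\,(2\log_2R+8).
\]
The cost of validity is thus an additive term that depends on neither $\epsilon$ nor $n$.

\paragraph{Approximate scores}
Let $\mathcal Y$ be arbitrary, and write $S_1(y),\dots,S_{t+1}(y)$ for the scores of the training points and the test point under $s_y$. Suppose that we have surrogates $\widetilde S_i(y)$, obtained for example from warm starts, one-step updates or influence functions. Let $\widetilde Q_y$ be the corresponding threshold, and use the shortcut $H=\{y:\widetilde S_{t+1}(y)\le\widetilde Q_y+2\epsilon\}$. If each score moves by at most $\epsilon$, then so does the threshold. Hence
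\[
\eta_t\le\nu:=\PP{\max_i\big|\widetilde S_i(Y_{t+1})-S_i(Y_{t+1})\big|>\epsilon},
\]
and the shortcut is returned with probability at least $1-k\nu$. In stability-based methods \citep{ndiaye2022,lee2025}, the margin must be a proven bound. Here it may be a guess. If the surrogates come from a single fit to $D$ and the fallback is split conformal prediction, then $2k+1$ fits in total serve any number of test points.

\section{Summary}

Any approximation to full conformal prediction can be made valid at level $1-\alpha$ with $O(1/\alpha)$ spot checks and logarithmically many omitted observations, and without changing its output when it is correct. The number of checks is optimal up to a constant factor, and the number of omitted observations is optimal to first order.

The guarantee is marginal over the data and over the method's own randomness. It does not assert coverage conditional on passing the checks. A shortcut whose defect is comparable to $\alpha$ may often be replaced by the fallback, so the method certifies a good approximation but does not improve a poor one. Finally, our lower bounds use general score functions and data that are exchangeable but not independent. We do not know whether fewer omitted observations suffice when validity is required only for i.i.d.\ data.

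\end{document}
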